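# Batch Reinforcement Learning from Smoothness Alone: Optimal Sample Complexity and Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function $Q^*$ of a discounted Markov decision process (MDP) from a fixed batch of transitions. States are $d$-dimensional, and the only structural assumption is that $Q^*$ is Hölder smooth of order $\nu$, with norm at most $L$. Bellman completeness is not assumed, and the dynamics may be arbitrarily irregular. With $A$ actions and effective horizon $H$, we prove that the minimax sample complexity for uniform error $\varepsilon$ is

$$A\,H^{3+d/\min\{\nu,2\}}\,L^{d/\nu}\,\varepsilon^{-2-d/\nu}$$

times a logarithm. We also determine the sample complexity of finding a near-optimal policy. The exponent of $\varepsilon$ keeps improving with the smoothness, while the exponent of $H$ stops improving at $\nu=2$. The upper bound comes from value iteration with a signed kernel of total mass $1+O(1/H)$. Finally, we show that with order $H$ actions a factor $H^{d/2}$ remains necessary even for adaptive queries.

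## 1 Introduction and Motivation

Fitted value iteration turns reinforcement learning (RL) into a sequence of regressions. If $Q^*$ has $\nu$ derivatives, one may therefore hope for the regression sample complexity $\varepsilon^{-2-d/\nu}$ (Stone, 1982). Analyses that exploit higher-order smoothness typically assume *Bellman completeness*: the Bellman backup of every candidate function must be smooth (Fan et al., 2020; Nguyen-Tang et al., 2022; Maran et al., 2024; Halgryn et al., 2026). This is a condition on the dynamics, and smoothness of $Q^*$ does not imply it.

Chen and Jiang (2019) asked whether batch RL can do without completeness. The answer is negative for general function classes (Foster et al., 2022) and for high-dimensional linear ones (Weisz et al., 2021; Zanette, 2021). For Hölder classes, the standard nonparametric model, the following question has remained open to our knowledge.

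> How many transitions are needed when all that is known is that $Q^*$ is smooth?

The difficulty is a conflict between stability and accuracy. Smoothers with nonnegative weights keep value iteration stable, but cannot use more than two derivatives. Higher-order smoothers have negative weights, and may multiply the error by a constant at every iteration.

We start from an idea that Maran and Restelli (2024) use for uniform regression, following Maran et al. (2024). They perturb each query according to the positive and negative parts of the de la Vallée Poussin kernel. The resulting signed average reproduces trigonometric polynomials exactly, and amplifies errors only by the kernel's $L^1$ norm. A constant norm suffices for one regression. For value iteration we reduce it to $1+O(1/H)$, and we prove that the cost of this reduction must be paid by every estimator.

### 1.1 Contributions and paper structure

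Write $\bar\nu=\min\{\nu,2\}$ and

$$n_\star(\varepsilon):=A\,H^{3+d/\bar\nu}\,L^{d/\nu}\,\varepsilon^{-2-d/\nu}.$$

1. **Optimal uniform estimation without completeness.** Up to a logarithm, $n_\star(\varepsilon)$ passive samples suffice to estimate $Q^*$ within $\varepsilon$. Likewise, $n_\star(\varepsilon/H)$ samples suffice for a policy that is $\varepsilon$-optimal at every state. The same run estimates the derivatives of $Q^*$.

2. **Matching lower bounds.** These guarantees are optimal over all passive designs, simultaneously in $\varepsilon$, $H$, $L$ and $A$. The logarithm also matches when $A$ and the inverse failure probability are at most polynomial in $L/\varepsilon$.

3. **A lower bound for adaptive queries.** With order $H$ actions, an algorithm that queries a simulator adaptively still pays $H^{d/2}$, for every $\nu$. For $\nu\ge2$, this is within a factor $H^4$ and a logarithm of the passive upper bound.

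The main text treats periodic functions. Appendix E removes periodicity for values and policies.

**Paper structure.** Section 2 gives the setting, Section 3 constructs the kernel, and Section 4 presents the algorithm. Section 5 contains the lower bounds, and Section 6 discusses earlier work. Complete proofs are in the appendices.

## 2 Preliminaries

The state space is $\mathcal S=[-1,1]^d$ with opposite faces identified. There are $A$ actions, rewards lie in $[0,1]$, and the discount factor is $\gamma=1-1/H$ with $H\ge2$. The function $Q^*$ is the unique bounded solution of

$$Q^*(s,a)=\mathbb E[R+\gamma V^*(S')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).$$

It takes values in $[0,H]$. Policies are stationary and may be randomized. The case $A=1$ is the evaluation of a fixed policy.

**Assumption 1** *(Passive design).* The data are $(S_i,A_i,R_i,S_i')_{i\le n}$. The joint law of the queries $(S_i,A_i)_{i\le n}$ does not depend on the MDP. Given the queries, the pairs $(R_i,S_i')$ are independent draws from the MDP.

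Let $\nu_*=\lceil\nu\rceil-1$. The norm $\|f\|_{\mathcal C^\nu}$ is the largest of the supremum norms of the derivatives of order at most $\nu_*$ and the $(\nu-\nu_*)$-Hölder constants of those of order $\nu_*$.

**Assumption 2** *(Smooth and periodic $Q^*$).* For every action, $Q^*(\cdot,a)$ is periodic and $\|Q^*(\cdot,a)\|_{\mathcal C^\nu}\le L$. The numbers $\nu>0$ and $L\ge H$ are known.

The condition $L\ge H$ allows values to have their natural size. Throughout, $\|\cdot\|$ denotes the supremum norm or the induced operator norm. Constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $d$ and $\nu$.

**Trigonometric polynomials.** Let $\mathbb T_N$ be the space of trigonometric polynomials of degree at most $N$ in each coordinate. Let $V_N$ be the de la Vallée Poussin kernel, that is, the $d$-fold tensor product of $2F_{2N}-F_N$, where $F_N$ is the Fejér kernel. It satisfies

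$$V_N*f\in\mathbb T_{2N},\qquad V_N*T=T\ \text{ for }T\in\mathbb T_N,\qquad \|V_N\|_{L^1}\le3^d.\tag{1}$$

### 2.1 The problem of error amplification

Suppose each Bellman backup is followed by a linear smoother of norm $\Lambda$. Under completeness the backup is smooth, so the smoother changes it very little. Without completeness, the difference between the backup and $Q^*$ can be rough. The available contraction factor is then $\gamma\Lambda$, which exceeds one for convolution with $V_N$ once $H$ is large. We need a smoother with the accuracy of $V_N$ and with $\Lambda\le1+1/(2H)$.

## 3 Approximation via Nearly Positive Kernels

Partition $\mathcal S$ into cubic *cells* of side $h$, where $2/h$ is an integer. Fix an action, and suppose every cell contains a sample of that action. Let $\mathsf Sf$ be the vector whose entry for a cell is the average of $f(S_i)$ over those samples. Our task is to recover $f$ from $\mathsf Sf$.

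### 3.1 A perturbation and its signed correction

**The positive part.** Let $s$ lie in the cell $C$, and consider the $2^d$ cells $C+h\sigma$ with $\sigma\in\{-1,1\}^d$. The point $s$ is a convex combination of their sample means (Appendix B). Let $\lambda_\sigma(s)$ be the convex weights of least Euclidean norm. For a vector $q$ indexed by cells, set

$$(\mathsf Pq)(s)=\sum_\sigma\lambda_\sigma(s)\,q_{C+h\sigma}.$$

Then $\mathsf{PS}$ evaluates a function at a randomly perturbed point:

$$(\mathsf{PS}f)(s)=\mathbb E f(s+\eta),\qquad \mathbb E\eta=0,\qquad\|\eta\|\le2h.\tag{2}$$

**The reconstruction.** Let $\mathsf Jq$ be the piecewise constant function with values $q$. For $T\in\mathbb T_{2N}$, put $\mathsf KT=V_N*(T-\mathsf{JS}T)$. Define

$$\mathsf Rq=(I-\mathsf K)^{-1}(V_N*\mathsf Jq)\in\mathbb T_{2N}.$$

This is convolution with $V_N$, adjusted for the irregular positions of the samples.

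**The signed kernel.** We use $\mathsf R$ only to estimate the bias of the perturbation:

$$\mathsf W=\begin{cases}\mathsf P,&\nu\le2,\\ \mathsf P+(I-\mathsf{PS})\mathsf R,&\nu>2.\end{cases}\tag{3}$$

**Theorem 1.** *There is $c_0>0$ such that, whenever $(Nh)^{\bar\nu}\le c_0/H$, these operators are well defined and the following hold for every periodic $f\in\mathcal C^\nu$.*

1. $\|\mathsf W-\mathsf P\|\le1/(2H)$.
2. $\|f-\mathsf{WS}f\|\lesssim\|f\|_{\mathcal C^\nu}N^{-\nu}/H$.
3. *For every vector $q$ and every multi-index with $|\alpha|<\nu$,*
$$\|D^\alpha(f-\mathsf Rq)\|\lesssim N^{|\alpha|}\big(\|f\|_{\mathcal C^\nu}N^{-\nu}+\|q-\mathsf Sf\|\big).$$

In the notation of Maran and Restelli,

$$(\mathsf{WS}f)(s)=\beta_+\mathbb Ef(s+\eta_+)-\beta_-\mathbb Ef(s+\eta_-),$$

but now $\beta_++\beta_-\le1+1/(2H)$. Part 2 gives a second benefit. The bias is $H$ times smaller than the usual $N^{-\nu}$, which offsets its accumulation over the horizon.

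## 4 The NPVI Algorithm: Design and Bounds

**Algorithm 1 (NPVI: Nearly Positive Value Iteration).**

*Input:* the data, a degree $N$ and a cell side $h$.

1. For each action $a$, build $\mathsf P_a,\mathsf R_a,\mathsf W_a$ from the states sampled with $a$.
2. By iteration, compute the fixed point $\widehat q$ of
$$q_{C,a}\ \leftarrow\ \operatorname*{avg}_{i:\,S_i\in C,\ A_i=a}\Big[R_i+\gamma\max_{a'}(\mathsf W_{a'}q_{\cdot,a'})(S_i')\Big].$$
3. Return $\widehat Q(\cdot,a)=\mathsf W_a\widehat q_{\cdot,a}$, its greedy policy $\widehat\pi$, and the polynomials $\widetilde Q(\cdot,a)=\mathsf R_a\widehat q_{\cdot,a}$.

By Theorem 1, the map in step 2 is a contraction with factor at most $\gamma(1+\frac1{2H})\le1-\frac1{2H}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $(Nh)^{\bar\nu}\le c_0/H$. Put $\iota=\log(2A(2/h)^d/\delta)$ and fix $m\ge4H\iota$. With probability at least $1-\delta$, if every cell contains at least $m$ samples of every action, then*

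$$\|\widehat Q-Q^*\|\lesssim \mathcal E:=\frac{L}{N^\nu}+\sqrt{\frac{H^3\iota}{m}},$$

*and $\|D^\alpha(\widetilde Q-Q^*)\|\lesssim N^{|\alpha|}\mathcal E$ for all $|\alpha|<\nu$.*

**Proof Sketch.** We treat $\mathsf W-\mathsf P$ as a small error added to the monotone iteration defined by $\mathsf P$. Concentration is needed only for the fixed function $V^*$. A concave quadratic function of $Q^*$ serves as a potential whose decrease pays for the noise at each step. This gives $H^3$, where a direct contraction argument would give $H^4$.

**Corollary 3.** *Let $\varepsilon\in(0,1]$. Choose*

$$N\asymp(L/\varepsilon)^{1/\nu},\qquad 1/h\asymp NH^{1/\bar\nu},\qquad m\asymp H^3\iota/\varepsilon^2$$

*with sufficiently large constants, and sample each action $m$ times at each cell center. This uses*

$$n\lesssim n_\star(\varepsilon)\log\frac{AL}{\varepsilon\delta}$$

*samples. With probability at least $1-\delta$,*

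$$\|\widehat Q-Q^*\|\le\varepsilon,\qquad\|V^*-V^{\widehat\pi}\|\le2H\varepsilon,\qquad\|D^\alpha(\widetilde Q-Q^*)\|\lesssim\varepsilon(L/\varepsilon)^{|\alpha|/\nu}$$

*for all $|\alpha|<\nu$. If instead the queries are i.i.d. with an unknown density at least $\mu_0$ relative to the uniform law, then $2/\mu_0$ times as many samples give these bounds with probability at least $1-2\delta$.*

The polynomials $\widetilde Q$ have $O(A(L/\varepsilon)^{d/\nu})$ coefficients in total. The factor $H^{d/\bar\nu}$ is therefore not needed to store an estimate of accuracy $O(\varepsilon)$.

**Why the perturbation must be centered.** Since $\mathbb E\eta=0$, the correction in (3) has mass $O((Nh)^2)$. Using the piecewise constant map $\mathsf J$ in place of $\mathsf P$ would give mass $O(Nh)$. The number of cells would then carry a factor $H^d$ instead of $H^{d/2}$.

## 5 Lower bounds

**Theorem 4.** *There is $c>0$ such that the following holds for $L\ge H\ge6$, $\varepsilon\le c$ and*

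$$n\le c\,n_\star(\varepsilon)\log(L/\varepsilon).$$

*Fix any passive design and any procedure for one of the three tasks below. On some MDP satisfying Assumption 2, the corresponding event has probability at least $1/2$.*

1. *The estimate of $Q^*$ has uniform error at least $\varepsilon$.*
2. *For $A\ge2$, the returned policy satisfies $\|V^*-V^\pi\|\ge H\varepsilon$.*
3. *For a given $|\alpha|<\nu$, the estimate of $D^\alpha Q^*$ has uniform error at least $c\,\varepsilon(L/\varepsilon)^{|\alpha|/\nu}$.*

The proof adds to $Q^*$ a bump of height about $\varepsilon$ and radius $r\asymp(L/\varepsilon)^{1/\nu}$. A state under the bump moves to its peak with probability proportional to the bump's height at that state. The Bellman equation then holds with no change in the observations, except where the bump is within a fraction $O(1/H)$ of its maximum. That region can be given radius $rH^{-1/\bar\nu}$. Even an infinitely smooth bump can have a quadratic peak, which explains the saturation at $\nu=2$.

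### 5.1 Adaptive queries

An adaptive learner could follow the transitions to the peak and sample there. A different construction prevents this.

**Theorem 5.** *There are $c,C>0$ such that the following holds when $L\ge H\ge C$, $A\ge3dH$, $\varepsilon\le c$ and $(L/\varepsilon)^{d/\nu}\ge CH^{2d+3}$. Every algorithm that makes*

$$n\le c\,H^{d/2}L^{d/\nu}\varepsilon^{-2-d/\nu}$$

*adaptive queries at arbitrary state-action pairs has $\|\widehat Q-Q^*\|\ge\varepsilon$ with probability at least $1/4$ on some MDP satisfying Assumption 2.*

In this construction many hypotheses share a region of the state space, each with its own peak. Maximizing over actions makes the Bellman equation hold for all of them, except for those whose peak is close to the query. The hypotheses are then regrouped at random, using lines over a finite field, so that the process can repeat.

## 6 Related works

**Analyses with completeness.** Fan et al. (2020), Nguyen-Tang et al. (2022) and Halgryn et al. (2026) assume that backups lie in a smoothness class. Maran et al. (2024) obtain the optimal exponent of $\varepsilon$ with the de la Vallée Poussin kernel in finite-horizon problems. They assume that the Bellman operator preserves smoothness, and their constant is exponential in the horizon. Their assumption also allows the norm of $Q^*$ to be exponential, whereas our bounds display this norm separately.

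**Analyses without completeness.** Xie and Jiang (2021) treat general classes when transition densities are bounded relative to the data distribution. Chen and Qi (2022) obtain the optimal rate in $n$ for policy evaluation under additional conditions on their sieve, without a matching horizon dependence.

**Stable smoothers.** Nonnegative smoothers go back to Gordon (1995) and Ormoneit and Sen (2002). Shah and Xie (2018) analyze nearest neighbors in Lipschitz MDPs. The second-order limit of positive operators is Korovkin's saturation phenomenon (DeVore and Lorentz, 1993). Zanette et al. (2019) observed that amplification $1+O(1/H)$ suffices for linear value iteration with anchor points. Theorem 1 achieves this at every order of smoothness. Its construction combines two classical devices: the Boolean sum of operators in (3), and a Neumann series for irregular sampling.

**Lower bounds.** The closest predecessor of Theorem 4 is Zanette (2021), who hides rewards in an unsampled spherical cap for linear classes. We use that mechanism locally, together with the rare-transition construction of Azar et al. (2013). Their total-variance argument also underlies our potential function. Theorem 5 borrows from Weisz et al. (2021) and Wang et al. (2021) the principle of making most Bellman equations uninformative through a maximum over actions. Their constructions use nearly orthogonal vectors in high dimension. Ours keeps the dimension fixed as $H$ grows.

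### 6.1 Comparison with Bellman completeness

Suppose the backup of every $[0,H]$-valued function has $\mathcal C^\nu$ norm at most $L$. Standard fitted value iteration solves $\widetilde O(H)$ regressions, each with noise of size $H$ and target accuracy $\varepsilon/H$. This gives the first row below, which is not optimized in $H$.

| Assumption and access | Samples, divided by $L^{d/\nu}\varepsilon^{-2-d/\nu}$ |
|---|---|
| Completeness, passive | $\widetilde O(AH^{5+d/\nu})$ |
| Smooth $Q^*$ only, passive | $\widetilde\Theta(AH^{3+d/\bar\nu})$ |
| Smooth $Q^*$ only, adaptive, $A\ge3dH$ | $\Omega(H^{d/2})$ |

For $\nu>2$ and large $d$, completeness thus gives a strictly smaller horizon exponent. It does not affect the exponent of $\varepsilon$.

## 7 Conclusions

Smoothness of $Q^*$ alone suffices to reach the regression rate in $\varepsilon$ from batch data. The exact horizon factor is $H^{3+d/\min\{\nu,2\}}$, and a nearly positive signed kernel attains it. The second-order barrier for positive smoothers reappears as a statistical barrier in the horizon, valid for every estimator.

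### 7.1 Future works

The adaptive problem is not fully resolved. For $\nu\ge2$ and $A=\lceil 3dH\rceil$, our bounds differ by $H^4$ and a logarithm. We also do not know whether $H^{d/2}$ is necessary for adaptive algorithms when the number of actions is constant.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $H$, $\bar\nu$ | $1/(1-\gamma)$ and $\min\{\nu,2\}$ |
| $N$, $h$, $m$ | degree, cell side, samples per cell and action |
| $\mathsf S$, $\mathsf J$ | cell averaging, piecewise constant extension |
| $\mathsf P$, $\mathsf R$, $\mathsf W$ | positive, trigonometric and signed reconstructions |
| $\Delta$, $r$ | amplitude and spatial scale of the hard instances |
| $\tau$ | $\gamma(1-2/H)$ |

The standard results used below are stated in Appendix F.

## B Proofs of Section 3

**Proof of Theorem 1.**

**(Part 1: The perturbation.)** Extend the cells and samples periodically to $\mathbb R^d$. The sample mean $x_\sigma$ of $C+h\sigma$ satisfies $\sigma_l(x_\sigma-s)_l\ge0$ for every coordinate $l$.

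If $s$ were outside the convex hull of these means, some vector $v$ would satisfy $\langle v,x_\sigma-s\rangle<0$ for all $\sigma$. Choosing $\sigma$ to have the signs of $v$ gives a contradiction. Hence $\mathsf P$ exists and (2) holds.

The linear term in a Taylor expansion has mean zero under (2). Therefore

$$\|f-\mathsf{PS}f\|\lesssim\|f\|_{\mathcal C^\nu}h^\nu\qquad\text{if }\nu\le2.\tag{4}$$

Together with Bernstein's inequality for trigonometric polynomials, the same expansion gives

$$\|T-\mathsf{PS}T\|\lesssim(Kh)^2\|T\|\qquad\text{for all }K\ge1,\ T\in\mathbb T_K.\tag{5}$$

**(Part 2: The reconstruction.)** For $T\in\mathbb T_{2N}$, Bernstein's inequality gives $\|T-\mathsf{JS}T\|\lesssim Nh\|T\|$. By (1), $\mathsf K$ maps $\mathbb T_{2N}$ into itself, with norm at most $1/2$ when $c_0$ is small. Thus $\mathsf R$ exists and $\|\mathsf R\|\le2\cdot3^d$.

If $T\in\mathbb T_N$, then $V_N*\mathsf{JS}T=V_N*T-\mathsf KT=(I-\mathsf K)T$. Hence

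$$\mathsf{RS}T=T\qquad\text{for }T\in\mathbb T_N.\tag{6}$$

**(Part 3: Mass and bias.)** For $\nu\le2$, claim 1 is trivial. Claim 2 follows from (4) and $h^\nu\le c_0N^{-\nu}/H$.

Let $\nu>2$. By (5),

$$\|\mathsf W-\mathsf P\|\lesssim(Nh)^2\|\mathsf R\|\lesssim c_0/H,$$

which proves claim 1 for small $c_0$.

Normalize $\|f\|_{\mathcal C^\nu}=1$. Jackson's theorem provides $T_j\in\mathbb T_{2^jN}$ with $\|f-T_j\|\lesssim(2^jN)^{-\nu}$ for $j\ge0$. Put

$$u=f-T_0=\sum_{j\ge0}(T_{j+1}-T_j).$$

Equations (3) and (6) give $\mathsf{WS}T_0=T_0$, so

$$f-\mathsf{WS}f=(I-\mathsf{PS})u-(\mathsf W-\mathsf P)\mathsf Su.$$

The last term has norm $\lesssim N^{-\nu}/H$. By (5), the first has norm at most a constant times

$$\sum_{j\ge0}(2^jNh)^2(2^jN)^{-\nu}\lesssim(Nh)^2N^{-\nu}\lesssim N^{-\nu}/H.$$

The series converges because $\nu>2$. This proves claim 2.

**(Part 4: Derivatives.)** For any $\nu$, normalize $f$ and take $T_j$ as above. Bernstein's inequality, applied term by term, gives $\|D^\alpha(f-T_0)\|\lesssim N^{|\alpha|-\nu}$ for $|\alpha|<\nu$.

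By (6), $\mathsf Rq-T_0=\mathsf R(q-\mathsf ST_0)$. This polynomial lies in $\mathbb T_{2N}$ and has norm $\lesssim\|q-\mathsf Sf\|+N^{-\nu}$. One more application of Bernstein's inequality proves claim 3. ∎

## C Proofs of Section 4

**Proof of Theorem 2.** Define

$$Q_i=Q^*(S_i,A_i),\qquad Y_i=R_i+\gamma V^*(S_i'),\qquad\xi_i=Y_i-Q_i.$$

Both $Q_i$ and $Y_i$ lie in $[0,H]$. Given the queries, the $\xi_i$ are independent and centered. For a pair $(C,a)$, "avg" denotes the average over its samples. Set

$$e_{C,a}=\widehat q_{C,a}-\operatorname{avg}Q_i,\qquad B=\max_a\|Q^*(\cdot,a)-\mathsf W_a\mathsf S_aQ^*(\cdot,a)\|.$$

Theorem 1 gives $B\lesssim LN^{-\nu}/H$.

Let $\psi(x)=2Hx-x^2$. On $[0,H]$ this function is concave, increasing and $2H$-Lipschitz, with values in $[0,H^2]$ and $\psi(0)=0$. Put

$$\Phi_{C,a}=\operatorname{avg}\psi(Q_i),\qquad\lambda=\sqrt{\frac{\iota}{Hm}}\le\frac1{2H}.$$

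**(Part 1: Concentration.)** For either sign,

$$\pm\xi_i+\lambda\big(\psi(Y_i)-\psi(Q_i)\big)=b_i\xi_i-\lambda\xi_i^2,\qquad b_i:=\pm1+\lambda\psi'(Q_i)\in[-2,2].$$

Let $x_i=\lambda b_i\xi_i/4$. Then $|x_i|\le1/4$ and $\frac\lambda4(b_i\xi_i-\lambda\xi_i^2)\le x_i-x_i^2$. Since $\exp(x-x^2)\le1+x$ for $x\ge-1/2$, we have, conditionally on the queries,

$$\mathbb E\exp\Big(\tfrac\lambda4(b_i\xi_i-\lambda\xi_i^2)\Big)\le1.$$

Multiply over the samples of a pair and apply Markov's inequality. Then take a union bound over pairs and signs. With probability at least $1-\delta$, every pair with at least $m$ samples satisfies

$$|\operatorname{avg}\xi_i|+\lambda\operatorname{avg}\psi(Y_i)\le\lambda\Phi_{C,a}+\frac{4\iota}{\lambda m}.\tag{7}$$

**(Part 2: Interpolating the potential.)** By claim 1 of Theorem 1,

$$\|\mathsf P_a\mathsf S_aQ^*(\cdot,a)-Q^*(\cdot,a)\|\le\tfrac12+B.$$

Jensen's inequality in (2), followed by the Lipschitz and monotonicity properties of $\psi$, gives

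$$(\mathsf P_a\Phi_{\cdot,a})(s)\le\psi(V^*(s))+H+2HB.\tag{8}$$

**(Part 3: Propagation.)** Let $U=\max_{C,a}(|e_{C,a}|-\lambda\Phi_{C,a})$. For every $(s,a)$,

$$|\widehat Q(s,a)-Q^*(s,a)|\le(\mathsf P_a|e_{\cdot,a}|)(s)+\frac{\|e\|}{2H}+B.$$

Using $|e|\le U+\lambda\Phi$, inequality (8) and $2\lambda H\le1$, we obtain for $\widehat V=\max_a\widehat Q$ that

$$|\widehat V(s)-V^*(s)|\le U+\lambda\psi(V^*(s))+\lambda H+2B+\frac{\|e\|}{2H}.\tag{9}$$

The fixed-point equation reads

$$e_{C,a}=\operatorname{avg}\xi_i+\gamma\operatorname{avg}(\widehat V-V^*)(S_i').$$

Concavity and monotonicity give $\gamma\psi(V^*(S_i'))\le\psi(\gamma V^*(S_i'))\le\psi(Y_i)$. Combining this with (7) and (9),

$$U\le\gamma U+\frac{4\iota}{\lambda m}+\lambda H+2B+\frac{\|e\|}{2H}.$$

**(Part 4: Conclusion.)** Since $1-\gamma=1/H$ and $\|e\|\le U+\lambda H^2$, rearranging yields

$$\|e\|\le\frac{8H\iota}{\lambda m}+4\lambda H^2+4HB=12\sqrt{\frac{H^3\iota}m}+4HB\lesssim\mathcal E.$$

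Finally, $\|\widehat Q-Q^*\|\le2\|e\|+B$. Claim 3 of Theorem 1 gives the derivative bounds. ∎

**Proof of Corollary 3.** The stated choices satisfy the conditions of Theorem 2 and make $\mathcal E$ a small multiple of $\varepsilon$. The number of samples is $A(2/h)^dm\lesssim n_\star(\varepsilon)\iota$. Since $H\le L$, we have $\iota\lesssim\log(AL/(\varepsilon\delta))$. The policy bound follows from the greedy policy inequality.

In the i.i.d. case, each pair has expected count at least $2m$. By Chernoff's bound, its count is below $m$ with probability at most $\exp(-m/4)\le\exp(-\iota)$. A union bound finishes the proof. ∎

## D Proofs of Section 5

### D.1 A common construction

Let $\Psi(u)=\exp(1-1/(1-|u|_2^2))$ for $|u|_2<1$, and $\Psi(u)=0$ otherwise. Put $\Omega=[1/2,1]^d$ and $\tau=\gamma(1-2/H)$. For $H\ge6$ we have $\tau\ge1-3/H\ge1/2$.

A *blueprint* assigns to each $z=(s,a)$ with $s\in\Omega$ a sub-probability measure $p(\cdot\mid z)$ on $\Omega$ and a number $\operatorname{cost}(z)\in[-1,1]$. Let $F$ be a function of state and action that takes values in $[-2,2]$ and vanishes outside $\Omega$. Its *residual* is

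$$\operatorname{res}_F(z)=F(z)+\operatorname{cost}(z)-\tau\int\max_{a'}F(s',a')\,p(ds'\mid z)$$

on $\Omega$, and zero elsewhere.

**Lemma 6.** *Let $L\ge H\ge6$, let $\Delta>0$ be at most a small constant, and fix a blueprint. For every such $F$ with $\Delta\max_a\|F(\cdot,a)\|_{\mathcal C^\nu}\le L/4$, there is an MDP $M_F$ with the following properties.*

1. *$Q^*(s,a)=Q_0(s)+\Delta F(s,a)$, where $Q_0$ does not depend on $F$. Moreover, $\|Q^*(\cdot,a)\|_{\mathcal C^\nu}\le L$.*
2. *On $\Omega$, the transition law dominates $(1-2/H)\,p(\cdot\mid z)$.*
3. *For two such functions, the laws of one observation at $z$ satisfy*
$$\mathrm{KL}\big(M_F(z),M_{F'}(z)\big)\lesssim\frac{\Delta^2}H\big(\operatorname{res}_F(z)-\operatorname{res}_{F'}(z)\big)^2.$$

**Proof.** Let $b(s)=\Psi(4s)$, $\kappa=1/(4\|b\|_{\mathcal C^\nu})\le1/4$ and $Q_0=H(1/2-\kappa b)$. The norm of $Q_0+\Delta F$ is at most $H/2+H/4+L/4\le L$.

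Each state outside $\Omega$ is absorbing, with reward $1/2-\kappa b(s)$. In particular, $s^-=0$ has value $H/2-\kappa H$, and $s^\circ=(-1/2,\dots,-1/2)$ has value $H/2$.

At $z$ with $s\in\Omega$, the reward is $1/2+\gamma\kappa-\Delta\operatorname{cost}(z)\in[0,1]$. The next-state law consists of $(1-2/H)p(\cdot\mid z)$, an atom at $s^-$ of mass

$$\theta_F(z)=\frac1H-\frac{\Delta\operatorname{res}_F(z)}{\gamma\kappa H},$$

and the remaining mass at $s^\circ$. Since $|\operatorname{res}_F|\le5$ and $\Delta$ is small, both atoms have mass at least $1/(2H)$.

The Bellman backup of $Q_0+\Delta F$ at $z$ equals

$$\frac12+\gamma\kappa-\Delta\operatorname{cost}(z)+\frac{\gamma H}2-\gamma\kappa H\theta_F(z)+\tau\Delta\int\max_{a'}F\,dp=\frac H2+\Delta F(z).$$

Hence $Q^*=Q_0+\Delta F$. Only the two atoms depend on $F$, so $\mathrm{KL}\le\chi^2\le4H(\theta_F-\theta_{F'})^2$. This proves property 3. ∎

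In the proofs below, each $F(\cdot,a)$ is a sum of disjointly supported functions. Each summand is obtained by shrinking, by a factor of order $r$, a compactly supported function of bounded $\mathcal C^\nu$ norm. Thus $\|F(\cdot,a)\|_{\mathcal C^\nu}\lesssim r^{-\nu}$, and Lemma 6 applies with

$$r=(C\Delta/L)^{1/\nu}.\tag{10}$$

### D.2 Proof of Theorem 4

**(Part 1: The instances.)** Put $\Delta=24\varepsilon$ and

$$\varphi(u)=(1-|u|_2^{\bar\nu})\Psi(u).$$

This function lies in $\mathcal C^\nu$ and has $\varphi(0)=1$. On the unit ball it satisfies $0\le\varphi(u)\le1-|u|_2^{\bar\nu}$.

Choose $2K$ disjoint balls of radius $r$ inside $\Omega$, with centers $s_1,t_1,\dots,s_K,t_K$ and $K\asymp r^{-d}$. For small $c$, we have $K\ge16$ and $\log K\gtrsim\log(L/\varepsilon)$. Define

$$G_k(s)=\varphi\Big(\frac{s-s_k}r\Big)+\frac12\varphi\Big(\frac{s-t_k}r\Big).$$

Let $a_0$ be an action whose expected number of samples is at most $n/A$, and let $a_1$ be another action. For $j=1,\dots,K$, set

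$$F_0(s,a)=\frac{\mathbf 1\{a=a_1\}}4\sum_k\varphi\Big(\frac{s-t_k}r\Big),\qquad F_j(s,a)=F_0(s,a)+\mathbf 1\{a=a_0\}G_j(s).$$

If $A=1$, take $F_0=0$.

The blueprint has cost $-F_0$ and the following kernel.

- At each state $t_k$, every action returns to $t_k$ with mass one.
- At any other state with $G_k(s)>0$, action $a_0$ sends mass $\min\{G_k(s)/\tau,1\}$ to $s_k$.
- Elsewhere the kernel is zero.

**(Part 2: Information.)** We have $\max_aF_j(s_k,a)=\mathbf 1\{j=k\}$. Away from the finitely many states $t_k$, it follows that $\operatorname{res}_{F_0}=0$ and

$$\operatorname{res}_{F_j}(s,a)=\mathbf 1\{a=a_0\}\,(G_j(s)-\tau)_+.$$

This residual is at most $3/H$. It vanishes outside the ball of radius $r(3/H)^{1/\bar\nu}$ around $s_j$.

Translate all the MDPs by one uniformly random element of the torus. The design does not depend on this translation. Each query therefore hits a state $t_k$ with probability zero, and hits the small ball around $s_j$ with probability $\lesssim r^dH^{-d/\bar\nu}$.

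Let $\mathbb P_j$ be the law of the data under the $j$-th translated MDP. By Lemma 6 and averaging, some translation satisfies

$$\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb P_j,\mathbb P_0)\lesssim\frac nA\,r^dH^{-d/\bar\nu}\frac{\Delta^2}{H^3}\lesssim\frac n{n_\star(\varepsilon)}.$$

For small $c$, the left side is at most $\frac14\log K$. By Fano's inequality, every rule for identifying $j$ fails with probability at least $1/2$ for some $j$.

**(Part 3: Each task identifies $j$.)** The optimal functions of two instances differ by at least $\Delta>2\varepsilon$. An estimate with error below $\varepsilon$ therefore identifies $j$, which proves claim 1.

Their $\alpha$-derivatives differ by at least $\Delta r^{-|\alpha|}\|D^\alpha\varphi\|$. The last norm is positive because $\varphi$ is nonzero and compactly supported. This proves claim 3.

For claim 2, let

$$\operatorname{gap}_k=\sum_a\pi(a\mid t_k)\big(V^*(t_k)-Q^*(t_k,a)\big).$$

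Property 2 of Lemma 6 and $V^*\ge V^\pi$ give

$$(V^*-V^\pi)(t_k)\ge\operatorname{gap}_k+\tau\,(V^*-V^\pi)(t_k).$$

Hence $(V^*-V^\pi)(t_k)\ge H\operatorname{gap}_k/3$. If $\|V^*-V^\pi\|<H\varepsilon$, every gap is below $\Delta/8$.

In instance $j$,

$$\operatorname{gap}_j\ge\frac\Delta4\big(1-\pi(a_0\mid t_j)\big),\qquad\operatorname{gap}_k\ge\frac\Delta4\pi(a_0\mid t_k)\quad\text{for }k\ne j.$$

Thus $j$ is the only index $k$ with $\pi(a_0\mid t_k)>1/2$. ∎

### D.3 Proof of Theorem 5

We first define a blueprint on abstract states $(\text{node},w)$ with $w\in(\mathbb R/2\pi\mathbb Z)^d$, and then embed it in $\Omega$. For an angle $x$, the symbol $|x|$ denotes its circular distance from zero.

**(Part 1: Hypotheses and constants.)** Choose a prime $P\in[H,2H]$, and let $\mathbb L$ be the set of the $P$ angles that are multiples of $2\pi/P$. For $i\in\mathbb F_P$, put $v_i=(1,i,i^2)\in\mathbb F_P^3$. Any three distinct $v_i$ are linearly independent.

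For $x\in\mathbb F_P^3$, let $u(x)\in\mathbb L$ be $2\pi/P$ times its first coordinate. The map $u$ is a bijection from each line of direction $v_i$ onto $\mathbb L$.

A *hypothesis* is a tuple $y=(y_1,\dots,y_d)\in(\mathbb F_P^3)^d$, and we write $u(y)=(u(y_l))_{l\le d}$. A *frame of direction $i$* is a tuple $\ell=(\ell_1,\dots,\ell_d)$ of lines of direction $v_i$. We write $y\in\ell$ if $y_l\in\ell_l$ for all $l$.

Define

$$g(x)=\frac{2+\cos x}3,\qquad G(w)=\prod_lg(w_l),\qquad\widetilde G(w)=\prod_l\frac{2+\cos(\pi/P)\cos w_l}3.$$

The regular $P$-gon inscribed in the unit circle has inradius $\cos(\pi/P)$. Each point of its incircle is thus a convex combination of its vertices. Applying this independently in each coordinate, we can round any $w$ to a random $W\in\mathbb L^d$ such that

$$\mathbb E\,G(u-W)=\widetilde G(u-w)\qquad\text{for all }u.\tag{11}$$

Put

$$\zeta=\frac1{P-1},\qquad\Lambda=\tau^{d+2}\big(\widetilde G(0)-\zeta\big).$$

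For large $H$, we have $\zeta\le3^{-d}\le\min\{G,\widetilde G\}$ and $1-\Lambda\asymp1/H$. Define $\rho\in(0,1)$ by $g(\rho/2)=\Lambda$, so that $\rho\asymp H^{-1/2}$.

A *move* is a pair $(k,t)$ with $1\le k\le d$, $t\in\mathbb L$ and $|t|\ge\rho$. Its profile is

$$f_k(x)=g(x)g(x-t)/\Lambda,\qquad f_l=g\quad\text{for }l\ne k.$$

One of $|x|$ and $|x-t|$ is at least $\rho/2$, so all these functions take values in $[0,1]$.

**(Part 2: The abstract blueprint.)** There are three kinds of nodes.

- **Gate nodes** are indexed by a frame $\ell$. Their one listed action rounds $w$ to $W$ as in (11) and goes to the choice node of $\ell$.
- **Choice nodes** are indexed by a frame $\ell$, of direction $i$ say. Their listed actions are the moves. A move costs $\zeta/\tau$, draws $j\ne i$ uniformly, keeps $w$ and $\ell$, and goes to a slot node at stage 1.
- **Slot nodes** are indexed by a stage $l\le d$, a move, the pair $(i,j)$, and $d$ lines. The first $l-1$ lines have direction $v_j$, and the others have direction $v_i$. The listed actions are the points $x\in\ell_l$. Action $x$ continues with mass $f_l(u(x)-w_l)$. It replaces $\ell_l$ by $x+\mathbb F_Pv_j$ and $w_l$ by $u(x)$. It then goes to stage $l+1$, or to the gate of the new frame if $l=d$.

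All other costs are zero. Since $A\ge dP+1$, each node also has an unlisted action. Unlisted actions have zero kernel and zero value.

For a hypothesis $y$, define the value of the gate action by

$$F_y=\mathbf 1\{y\in\ell\}\big(\widetilde G(u(y)-w)-\zeta\big)\in[0,1].\tag{12}$$

Define $F_y$ at slot stages $d,\dots,1$, and then at choice nodes, by requiring zero residual. Only the gates can now have a nonzero residual.

**(Part 3: Computing the values.)** Consider a slot node at stage $l$. Call $y$ *reachable* if $y_b\in\ell_b$ for $b<l$ and $y_b\in\ell_b+\mathbb F_Pv_j$ for $b\ge l$. In that case, for each $b\ge l$ there is a unique $x_b\in\ell_b$ with $y_b\in x_b+\mathbb F_Pv_j$.

Backward induction on $l$ shows that $F_y=0$ unless $y$ is reachable and the action is $x_l$. For that action,

$$F_y=\tau^{d-l+1}\big(\widetilde G(u(y)-w')-\zeta\big)\prod_{b\ge l}f_b(u(x_b)-w_b)\in[0,1],\tag{13}$$

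where $w'=(w_1,\dots,w_{l-1},u(x_l),\dots,u(x_d))$.

Now consider the choice node and the gate of a frame $\ell$ of direction $i$.

*Case $y\notin\ell$.* Some $y_b$ is outside $\ell_b$. Because any three directions are independent, $y_b\in\ell_b+\mathbb F_Pv_j$ for at most one $j\ne i$. Every move therefore has

$$F_y\le-\frac\zeta\tau+\frac1{P-1}\le0.$$

The maximum over actions is zero, so the gate has zero residual.

*Case $y\in\ell$.* For every $j$, we have $x_b=y_b$ and $w'=u(y)$ at stage 1. By (13) and the definition of $\Lambda$, the move $(k,t)$ satisfies

$$\tau F_y=G(u(y)-w)\,g(u(y_k)-w_k-t)-\zeta.\tag{14}$$

Evaluate this at $w=W\in\mathbb L^d$. If $|u(y_k)-W_k|\ge\rho$ for some $k$, then $t=u(y_k)-W_k$ is allowed, and

$$\tau\max_aF_y=G(u(y)-W)-\zeta.$$

Otherwise, take the smallest positive allowed $t$. It shows that $\tau\max_aF_y$ falls short of $G(u(y)-W)-\zeta$ by at most $1-g(2\rho+2\pi/P)\lesssim1/H$.

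By (11) and (12), the gate residual therefore satisfies

$$0\le\operatorname{res}_{F_y}\lesssim\frac1H\,\mathbb P\big(|u(y_k)-W_k|<\rho\text{ for all }k\big).$$

For each $W$, this event holds for $O((\rho P)^d)$ hypotheses $y\in\ell$. Combining the two cases, every abstract state-action pair $z$ satisfies

$$\sum_y\operatorname{res}_{F_y}(z)^2\lesssim H^{-2}(\rho P)^d.\tag{15}$$

We also use the null function $F_\varnothing=-\operatorname{cost}$. Its maximum over actions is zero everywhere, so its residual vanishes.

**(Part 4: Smooth embedding.)** At each node and action, $F_y$ is a trigonometric polynomial in $w$, of degree at most two in each coordinate and bounded by two. This follows from (12) and (13), and at choice nodes from averaging (13). Its derivatives of any fixed order are thus bounded by constants.

Put $\Delta=4\varepsilon$ and take $r$ as in (10). Give each node its own cube of side $r$ in $\Omega$, with affine coordinates $w\in[-2\pi,2\pi]^d$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-\pi,\pi]^d$ and is supported in the interior of the cube.

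Multiply the values, costs and kernels by $\chi(w)$, and set them to zero outside the cubes. Send each transition to a representative of its destination in $[-\pi,\pi]^d$, where $\chi=1$. Residuals are then multiplied by $\chi$, so (15) still holds.

There are $P^2$ lines of each direction, so the blueprint has $O(P^{2d+3})$ nodes. By the assumption on $L/\varepsilon$, the set $\Omega$ holds $J\asymp r^{-d}P^{-2d-3}$ disjoint copies, with $J\ge1$.

An *alternative* uses some $F_y$ in one copy and $F_\varnothing$ in the others. The *null* uses $F_\varnothing$ everywhere. Lemma 6 turns each of these into an MDP satisfying Assumption 2.

**(Part 5: Information.)** There are $JP^{3d}$ alternatives. Apply the chain rule to $\mathrm{KL}(\mathbb P_{\rm null},\mathbb P_{\rm alt})$. The expectation over the adaptive queries is taken under the null, so it is the same for every alternative. By Lemma 6 and (15), the average divergence is at most a constant times

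$$n\,\frac{\Delta^2}H\cdot\frac{H^{-2}(\rho P)^d}{JP^{3d}}\lesssim n\,\Delta^2H^{-d/2}r^d.$$

For small $c$, some alternative therefore has divergence at most $1/2$.

By (12), its optimal function differs from that of the null by at least $\Delta(\widetilde G(0)-\zeta)\ge2\varepsilon$. The two-point bound shows that, on one of these two MDPs, the error is at least $\varepsilon$ with probability at least $1/4$. ∎

## E Extension to non-periodic functions

Let $\mathcal S$ now be the cube $[-1,1]^d$, and drop periodicity from Assumption 2.

**Proposition 7.** *The value and policy guarantees of Corollary 3 hold when the samples are placed at the images of the cell centers under the coordinatewise map $x\mapsto\cos(\pi x)$. Theorems 4 and 5 also remain valid.*

*In contrast, let $L\ge H\ge6$ and $\varepsilon\le c$. With i.i.d. uniform queries, reaching error below $\varepsilon$ with probability greater than $3/4$ on every MDP of the class requires*

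$$n\gtrsim A\,H^{3+d}L^{d/\nu}\varepsilon^{-2-d/\nu}.$$

For $\nu>1$, uniform sampling on the cube is therefore suboptimal by a power of the horizon.

**Proof.** Define an MDP on the torus in which state $x$ behaves like $\cos(\pi x)$, and each next state $s'$ is recorded as $\arccos(s')/\pi$. Its optimal function is $Q^*(\cos(\pi x),a)$, which is periodic and has norm $\lesssim L$. Apply Corollary 3 and transfer the outputs back. The lower bounds remain valid because the class has only grown.

For the last claim, put $\Delta=2\varepsilon$ and take $r$ as in (10). Write $u=((1,\dots,1)-s)/r$ and

$$G(s)=\exp\Big(-\sum_lu_l\Big)\Psi(u).$$

Fix an action $a_0$, and let $F=\mathbf 1\{a=a_0\}G$. Use zero cost, and let $a_0$ send mass $\min\{G/\tau,1\}$ to the corner $(1,\dots,1)$. The other actions have zero kernel. Lemma 6 applies, since its proof does not use periodicity of $F$.

The residual of $F$ is $\mathbf 1\{a=a_0\}(G-\tau)_+\le3/H$. It is supported where $u\ge0$ and $\sum_lu_l<\log(1/\tau)$, a set of states of volume $O((r/H)^d)$. The divergence from the instance $F=0$ is therefore

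$$\lesssim\frac nA\Big(\frac rH\Big)^d\frac{\Delta^2}{H^3}.$$

The two optimal functions differ by $2\varepsilon$ at the corner, and the two-point bound completes the proof. ∎

## F Fundamental results

**Jackson's theorem** (Timan, 1963). For periodic $f\in\mathcal C^\nu$ and $K\ge1$, some $T\in\mathbb T_K$ satisfies $\|f-T\|\lesssim\|f\|_{\mathcal C^\nu}K^{-\nu}$.

**Bernstein's inequality for trigonometric polynomials** (Timan, 1963). Every $T\in\mathbb T_K$ satisfies $\|D^\alpha T\|\le(\pi K)^{|\alpha|}\|T\|$.

**Greedy policy inequality** (Singh and Yee, 1994). If $\pi$ is greedy with respect to $Q$, then $\|V^*-V^\pi\|\le2H\|Q-Q^*\|$.

**Fano's inequality** (Tsybakov, 2009). For probability measures $\mathbb P_0,\dots,\mathbb P_K$ with $K\ge2$, every test among $\mathbb P_1,\dots,\mathbb P_K$ has worst-case error probability at least

$$1-\frac{K^{-1}\sum_{j=1}^K\mathrm{KL}(\mathbb P_j,\mathbb P_0)+\log2}{\log K}.$$

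**Two-point bound** (Tsybakov, 2009). If $\mathrm{KL}(\mathbb P,\mathbb P')\le1/2$, every test between $\mathbb P$ and $\mathbb P'$ errs with probability at least $1/4$ under one of them.
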